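# Isolated Cliques: A Worst-Case Barrier for Robust Mean Estimation in $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a distribution on $\mathbb R^d$ has variance at most one along every unit vector of the dual norm, and that an $\varepsilon$-fraction of its samples are outliers. In every norm, its mean can be estimated with error $O(\sqrt\varepsilon)$. For the $\ell_p$ norm, polynomial-time estimators with this guarantee are known when $1\le p\le 2$ or $p=\infty$. We settle the remaining range under the randomized Exponential Time Hypothesis. For fixed $2<p<\infty$, $\varepsilon>0$ and $\tau<1/2$, no polynomial-time estimator has error at most $\exp((\log d)^\tau)$, so none has a dimension-free guarantee. The same construction rules out efficient estimation at the sub-Gaussian rate from uncontaminated heavy-tailed data, and both results extend to Schatten norms. The reduction targets estimation itself and assumes nothing about how an estimator certifies its answer. It combines a graph whose large cliques all lie inside a single clique with an improved moment inequality for Gaussian polynomials supported on cliques.

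## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be independent draws from
$$\widetilde P=(1-\varepsilon)P+\varepsilon Q,$$
where $P$ is the clean distribution and $Q$ is arbitrary (Huber, 1964). We want to recover the mean $\mu(P)$ in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The natural scale of the problem is the *weak standard deviation*
$$\sigma(P)=\sup_{\|v\|_*\le1}\big(\operatorname{Var}_{X\sim P}\langle v,X\rangle\big)^{1/2}.$$
With polynomially many samples and unlimited computation, error $O(\sigma(P)\sqrt\varepsilon)$ is attainable in every norm for small $\varepsilon$ (Steinhardt et al., 2018). This paper concerns the computational side of that statement.

> *For which $p$ can the mean be recovered from contaminated samples in polynomial time, with an $\ell_p$ error that depends on $\sigma(P)$ and $\varepsilon$ but not on the dimension?*

Steinhardt et al. (2018) give such an estimator for $1\le p\le2$. For $p=\infty$, it suffices to estimate each coordinate separately. For $2<p<\infty$, coordinatewise estimation loses a factor $d^{1/p}$, and Euclidean estimation loses a factor $d^{1/2-1/p}$.

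The known dimension-free algorithms approximate the weak standard deviation of the reweighted data. In $\ell_p$, this is the $2\to p$ norm of a square root of the covariance matrix, and such norms can be hard to approximate (Barak et al., 2012). That excludes one design for an estimator, but it does not show that estimation is hard. An estimator need not certify anything. It also need not work on an input unless removing a few outliers makes the variance small in *every* direction. A reduction must therefore produce instances in which all directions of large variance are caused by one small set of outliers, and these outliers must also move the mean. We construct such instances.

### 1.1 Key Contributions

All three results assume the randomized Exponential Time Hypothesis (rETH).

1. **Hardness under contamination.** For $2<p<\infty$, no polynomial-time estimator has $\ell_p$ error $\sigma(P)\exp((\log d)^\tau)$ with $\tau<1/2$, however small the fixed contamination level is (Theorem 1). With the algorithms above, this shows that efficient dimension-free estimation is possible exactly for $p\in[1,2]\cup\{\infty\}$.
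2. **Hardness without contamination.** In the same norms, the sub-Gaussian confidence bounds of Lugosi and Mendelson (2019) cannot be attained in polynomial time (Theorem 2). In particular, the efficient Euclidean estimator of Hopkins (2020) has no counterpart for general norms.
3. **Matrix norms.** Both results hold for the Schatten-$p$ norms with $2<p\le\infty$ (Theorem 3).

Section 2 describes the construction, Section 3 states its properties and the lower bounds, and Section 4 lists what remains open. All proofs are in the Supplementary Material.

### 1.2 Related Work

Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016) and Lai et al. (2016). The Euclidean rate $O(\sqrt\varepsilon)$ under bounded covariance is due to Diakonikolas et al. (2017a) and Steinhardt et al. (2018). The latter work covers any norm for which quadratic maximization over the dual ball has a good convex relaxation, which includes $\ell_p$ for $p\le2$.

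For heavy-tailed data, Lugosi and Mendelson (2019) obtained sub-Gaussian deviations in general norms, without an efficient algorithm. Hopkins (2020) and Cherapanamjeri et al. (2019) gave polynomial-time Euclidean estimators. Depersin and Lecué (2022) formulated estimators for general norms as convex programs, and Aden-Ali et al. (2026) study heavy-tailed estimation under $\ell_p$ norms. Heavy-tailed estimators need not tolerate contamination (Cherapanamjeri and Lee, 2025), so Theorem 2 requires its own argument.

The closest earlier lower bounds are those of Hopkins and Li (2019), in the Euclidean norm. They show that certifying bounded moments or resilience is hard under the Small-Set Expansion Hypothesis. For estimation itself, they rule out error $o(\sqrt\varepsilon)$ for resilient distributions, under a nonstandard version of that hypothesis in which the non-expanding set is unique. We take from them the idea that a unique witness allows a reduction to estimation. Our setting uses other norms and only second moments, and our hypothesis is standard. Other evidence of hardness in robust statistics concerns statistical query algorithms (Diakonikolas et al., 2017b) or rests on average-case conjectures (Brennan and Bresler, 2020).

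Our analytic tools come from the study of hypercontractive norms. Aaronson et al. (2009) verified satisfiability by applying the birthday paradox to many copies of a quantum state. Harrow and Montanaro (2013) analyzed a test for product states, and Barak et al. (2012) deduced quasi-polynomial hardness of approximating the $2\to4$ norm. See Bhattiprolu et al. (2023) for other operator norms and Hopkins and Tiegel (2026) for recent algorithms. As in this line of work, we use moments of Gaussian polynomials to detect product tensors. The additional property we need is that the operator norm collapses after the columns belonging to the witness are deleted.

Finally, our graph is a consistency graph in the sense of Feige et al. (1996). It uses the row and column checks for bivariate polynomials of Ben-Or et al. (1988) and Polishchuk and Spielman (1994), and division by a vanishing polynomial as in Ben-Sasson and Sudan (2008). Our bound on clique densities is the classical symmetrization argument of Zykov (1949) and Motzkin and Straus (1965).

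## 2 Methodology

### 2.1 Source Problem and Parameters

The hypothesis rETH states that, for some $c>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$ with error probability at most $1/3$.

**Definition 1 (Admissible Formula).** A CNF formula is *admissible* if every clause has one, two or three literals on distinct variables, every variable occurs in one, two or three clauses, and there is at most one satisfying assignment.

Under rETH, admissible formulas cannot be decided in subexponential time (Lemma 1). Let $\varphi$ be an admissible formula on $\nu$ variables.

Fix $p\in(2,\infty)$ and $\beta\in(1/2,1)$. We take all fixed parameters to be rational, so that the constants below are computable. Let $g,g'$ be independent standard complex Gaussians, normalized by $\mathbb E|g|^2=1$, and set
$$\gamma_p=\|g\|_{L^p},\qquad b_p=1-\gamma_p^{-2}\Big\|\frac{|g|^2+|g'|^2}{2}\Big\|_{L^{p/2}}.$$
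Strict convexity of $L^{p/2}$ gives $0<b_p<1$. Define
$$D=9\lceil\sqrt\nu\rceil,\qquad k=4D,\qquad m=4\lceil D^\beta\rceil,\qquad \delta=\sqrt2\exp\Big(-\frac{b_pm^2}{800k}\Big).$$
Let $N$ be a prime in $[4m^2,8m^2]$, and let $d=N^{KmD}$ for a large integer $K$ depending only on $p$. We assume throughout that $\nu$ is large. Then $40\sqrt k\le m\le k\le N$ and $\delta\le1/6$, and
$$\log d=\Theta(D^{1+\beta}\log D),\qquad\log(1/\delta)=\Theta(D^{2\beta-1}).\tag{1}$$

### 2.2 Construction

#### 2.2.1 The array

We first place the occurrences of variables in a $D\times D$ array.

Color the variables greedily with seven colors so that variables sharing a clause get different colors. Split the color classes into groups of at most $\lceil\sqrt\nu\rceil$ variables, using at most $\lceil\sqrt\nu\rceil+7\le D$ groups. These groups are the *rows*.

Each clause shares a row with fewer than $D$ other clauses. We can therefore assign the clauses greedily to $D$ *columns* so that clauses in the same column share no row. Place each occurrence in the row of its variable and the column of its clause. No cell receives two occurrences.

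Let $\mathbb F=\mathbb F_N$, and index rows and columns by $H=\{1,\dots,D\}\subset\mathbb F$. We impose two families of equations on an array $M\in\mathbb F^{H\times H}$.

- **Row equations** $E_{r,h}(M_{r,\cdot})=0$, for $r,h\in H$. If cell $(r,h)$ is empty, the equation is $M_{rh}=0$. If it holds the first occurrence of a variable, the equation is $M_{rh}^2-M_{rh}=0$. Otherwise it is $M_{rh}-M_{rh'}=0$, where $(r,h')$ holds the first occurrence of the same variable.
- **Column equations** $E'_{c,h}(M_{\cdot,c})=0$, for $c,h\in H$. Each clause in column $c$ contributes a product over its literals, with factor $1-M_{rc}$ for a positive literal in row $r$ and $M_{rc}$ for a negative one. A column has at most $D$ clauses, and we pad the list with zero polynomials.

All equations have degree at most three. Their solutions are in bijection with the satisfying assignments of $\varphi$.

#### 2.2.2 The graph

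Let $(L_h)_{h\in H}$ be the Lagrange basis on $H$, and let $Z(x)=\prod_{h\in H}(x-h)$. For $a\in\mathbb F$ and a univariate polynomial $f$, put
$$\Phi_a[f](y)=\sum_{r,h\in H}L_r(a)L_h(y)E_{r,h}(f|_H).$$
Define $\Phi'_a[f]$ in the same way from $E'$. Let $D_1=D$ and $D_2=D_3=3D$.

A vertex of the graph $\Gamma$ is a tuple $(a;(f_i,g_i)_{i=1}^3)$. Here $a\in\mathbb F$, the polynomials $f_i,g_i$ over $\mathbb F$ have degree less than $D_i$, and
$$f_i(a)=g_i(a)\ \ (i=1,2,3),\qquad\Phi_a[f_1]=Z(a)f_2,\qquad\Phi'_a[g_1]=Z(a)f_3.\tag{2}$$
It is adjacent to $(a';(f'_i,g'_i)_i)$ if
$$a\ne a',\qquad f_i(a')=g'_i(a),\qquad f'_i(a)=g_i(a')\qquad(i=1,2,3).\tag{3}$$
The vertex set $V$ has at most $N^{14D+1}$ elements. Let $\mathcal K$ be the set of cliques of $\Gamma$ with exactly $m$ vertices. For large $K$, we have $|\mathcal K|\le|V|^m\le d$.

#### 2.2.3 The embedding

Let $G_1,G_2,\dots$ be independent standard complex Gaussian vectors in $\mathbb C^V$. For a tensor $w:V^\ell\to\mathbb C$, write
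$$F_w=\sum_{v_1,\dots,v_\ell\in V}w(v_1,\dots,v_\ell)\,G_1(v_1)\cdots G_\ell(v_\ell).$$
For $z\in\mathbb R^{\mathcal K}$, let $Jz$ be the symmetric tensor of order $m$ that equals $z_T/\sqrt{m!}$ on each ordering of $T\in\mathcal K$ and vanishes elsewhere. The map $J$ preserves Euclidean norms. Define a random vector $Y\in\mathbb R^{\mathcal K}$ by
$$\langle Y,z\rangle=\frac{\operatorname{Re}F_{Jz}}{\|\cos U\|_{L^p}\,\gamma_p^m},$$
where $U$ is uniform on $[0,2\pi]$.

Let $A_0$ be the matrix with rows $d^{-1/p}Y_1,\dots,d^{-1/p}Y_d$, for independent copies $Y_i$ of $Y$. Obtain $A$ by replacing each entry of $A_0$ with a multiple of $d^{-3}$ at distance at most $d^{-3}$.

#### 2.2.4 The observed distribution

Given a rational $\varepsilon\in[1/d,1/2)$, set $\pi=\varepsilon/\binom Nm$ and choose an integer $\lambda$ with
$$\frac1{6\delta\sqrt\pi}\le\lambda\le\frac1{3\delta\sqrt\pi}.$$
The observed distribution $\widetilde P$ is the law of
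$$X=\lambda A(\xi-\pi\mathbf 1),\tag{4}$$
where the variables $\xi_T$, $T\in\mathcal K$, are independent and Bernoulli$(\pi)$. We use either a fixed $\varepsilon$ or $\varepsilon=1/d$. In both cases, building the instance and drawing a sample take time $d^{O(1)}$.

**Algorithm 1 (Deciding a Formula with a Mean Estimator).**

*Input:* an admissible formula $\varphi$, a level $\varepsilon$, and a mean estimator.

1. Construct $\Gamma$ and list $\mathcal K$. If $\mathcal K$ is empty, answer "unsatisfiable".
2. Draw the matrix $A$.
3. Run the estimator on independent samples of (4), and let $\widehat\mu$ be its output.
4. Answer "satisfiable" if and only if $\|\widehat\mu\|\ge\sqrt\varepsilon/(50\delta)$.

## 3 Theoretical Properties

### 3.1 Properties of the Construction

**Proposition 1 (Isolated Clique).** *There is a set $C\subseteq V$ that contains every clique of $\Gamma$ with at least $k$ vertices. If $\varphi$ is satisfiable, $C$ is a clique with $N$ vertices. Otherwise $C$ is empty.*

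Write $\mathcal K_C=\{T\in\mathcal K:T\subseteq C\}$. When $\varphi$ is satisfiable, let $z_C=\binom Nm^{-1/2}\mathbf 1_{\mathcal K_C}$, which is a unit vector.

**Definition 2 (Separating Map).** A linear map $A$ from $\mathbb R^{\mathcal K}$ to a normed space is *$\delta$-separating* if the following hold.

- (S1) $\|Az\|\le2\|z\|_2$ for all $z$.
- (S2) $\|Az\|\le2\delta\|z\|_2$ for all $z$ that vanish on $\mathcal K_C$.
- (S3) If $\varphi$ is satisfiable, then $\|Az_C\|\ge1/4$.

**Proposition 2 (Separation in $\ell_p$).** *With probability at least $0.99$, the matrix $A$ of Section 2.2.3 is $\delta$-separating for the $\ell_p$ norm.*

The reason is a birthday paradox. Among unit tensors $w$, the norm $\|F_w\|_{L^p}$ is largest for product tensors. The tensor $Jz_C$ is close to a product because $m$ random vertices of $C$ are usually distinct. In a graph with no $k$-clique, $m$ independent identically distributed vertices almost never form a clique, since $m^2\gg k$. Symmetric tensors supported on its cliques are therefore far from products. By Proposition 1, a single vertex outside $C$ confines the rest of its clique to such a graph.

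For $t\in[0,1]$, let $P_t$ be the law of (4) when the variables $\xi_T$ with $T\in\mathcal K_C$ are changed to Bernoulli$(t\pi)$. Thus $P_1=\widetilde P$, which can be sampled without knowing $C$.

**Proposition 3 (The Clean Distributions).** *Let $A$ be $\delta$-separating for some norm, with $\delta\le1/6$, and let $0\le t\le\delta^2$. Then:*

1. *$\sigma(P_t)\le1$.*
2. *If $\varphi$ is unsatisfiable, then $\mu(P_t)=0$. Otherwise $\|\mu(P_t)\|\ge\sqrt\varepsilon/(25\delta)$.*
3. *$\widetilde P=(1-\varepsilon)P_0+\varepsilon Q$ for some distribution $Q$.*
4. *If $t>0$, then $\mathrm{KL}(\widetilde P\,\|\,P_t)\le\varepsilon\log(1/t)$.*

The outliers are the samples in which some clique inside $C$ is switched on. Removing them makes the weak standard deviation at most one. When $\varphi$ is satisfiable, it also moves the mean by order $\sqrt\varepsilon/\delta$.

### 3.2 Hardness of Estimation

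Estimators may be randomized, and their running time includes reading the samples. They need only handle rational samples with $O(\log d)$ bits per coordinate, which is what (4) produces when $A$ is separating.

#### 3.2.1 Contaminated Setting

**Theorem 1 (Hardness under Contamination).** *Assume rETH. Fix $p\in(2,\infty)$, $\varepsilon\in(0,1/2)$, $\kappa\ge1$ and $\tau>0$ with $3\kappa+2\tau<4$. No estimator running in time $\exp((\log d)^\kappa)$ has the following guarantee for all large $d$: for every $P$ on $\mathbb R^d$ with $\sigma(P)\le1$ in $\ell_p$ and every $Q$, given samples from $(1-\varepsilon)P+\varepsilon Q$, it returns with probability at least $2/3$ a vector satisfying*
$$\|\widehat\mu-\mu(P)\|_p\le\exp\big((\log d)^\tau\big).$$
*In particular, no polynomial-time estimator has this guarantee for any $\tau<1/2$.*

The estimator knows both $\varepsilon$ and the variance bound, and the adversary is oblivious. The reduction holds an exact description of $\widetilde P$, so the theorem also applies to estimators that are given this description.

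#### 3.2.2 Heavy-Tailed Setting

Now suppose that the $n$ samples come from $P$ itself, with $\sigma(P)\le1$ in $\ell_p$. Each coordinate then has variance at most one. The estimator of Lugosi and Mendelson (2019) therefore has error $O(\sqrt{d/n}+\sqrt{L/n})$ with probability at least $1-e^{-L}$. The next theorem excludes efficient estimators even when both terms are relaxed substantially.

**Theorem 2 (Hardness of Sub-Gaussian Rates).** *Assume rETH. Fix $p\in(2,\infty)$, $\tau\in(0,1/2)$, $c>0$ and an integer $a\ge1$. No estimator running in time polynomial in $n$ and $d$ has the following guarantee for all large $d$: for every $P$ with $\sigma(P)\le1$ in $\ell_p$, given $n$ independent samples from $P$ and an integer $1\le L\le cn$,*
$$\mathbb P\Big\{\|\widehat\mu-\mu(P)\|_p>\frac{d^a}{\sqrt n}+\exp\big((\log d)^\tau\big)\sqrt{\frac Ln}\Big\}\le e^{-L}.$$

The proof uses $P_{\delta^2}$ as the clean distribution. Its samples resemble samples from $\widetilde P$ with probability exceeding the allowed failure probability. The estimator must therefore also succeed on typical samples from $\widetilde P$.

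#### 3.2.3 Matrix Norms

**Theorem 3 (Schatten Norms).** *Theorems 1 and 2 remain true for distributions on real $d\times d$ matrices, with the error and $\sigma(P)$ both defined by the Schatten-$p$ norm, for each fixed $2<p\le\infty$.*

The case $p=\infty$ is the operator norm, which is thus hard although its vector counterpart is easy.

## 4 Conclusion

Under rETH, the range $2<p<\infty$ separates the two tractable cases of robust mean estimation in $\ell_p$. Neither dimension-free robustness nor sub-Gaussian confidence bounds can be achieved there in polynomial time. Two questions remain open.

- **The best efficient error.** Our lower bound is $\exp((\log d)^\tau)$ for every $\tau<1/2$, whereas the known efficient estimators lose a power of $d$.
- **Higher moments in the Euclidean norm.** Hopkins and Li (2019) ask whether bounded higher moments permit Euclidean error $o(\sqrt\varepsilon)$ in polynomial time. We control only second moments, and our gap vanishes at $p=2$, so we do not answer that question.

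---

# Supplementary Material

## A Proofs

### A.1 The Source Problem and the Graph

We use two published results.

- **Isolation** (Calabro et al., 2008). Suppose that, for every $\eta>0$, satisfiability of 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{\eta\nu})$. Then the same holds for 3-SAT.
- **Sparsification** (Impagliazzo et al., 2001). For every $\eta>0$, a 3-CNF formula on $\nu$ variables can be written, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ 3-CNF formulas on the same variables, each with $O_\eta(\nu)$ clauses.

**Lemma 1 (Admissible Formulas Are Hard).** *Under rETH, no randomized algorithm decides admissible formulas on $\nu$ variables in time $2^{o(\nu)}$ with success probability at least $0.6$.*

*Proof.* Suppose such an algorithm exists. Take a 3-CNF formula with at most one solution and sparsify it. Each resulting formula has at most one solution. Those with an empty clause or with no clauses are decided directly.

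In each remaining formula, replace every occurrence of a variable by a fresh copy, and discard variables that do not occur. If a variable has several copies, join them by a cycle of implications. The result is an equisatisfiable admissible formula on $O_\eta(\nu)$ variables.

Decide each of these formulas by a majority vote over $O(\nu)$ runs. This decides the original formula with high probability in time $2^{\eta\nu+o(\nu)}$. Since $\eta$ is arbitrary, the isolation theorem contradicts rETH. ∎

**Proof of Proposition 1.** Let $B_1(x,y)$ have degree less than $D$ in each variable, and let $M=B_1|_{H\times H}$. Define
$$R(x,y)=\sum_{r,h\in H}L_r(x)L_h(y)E_{r,h}\big(B_1(x,\cdot)|_H\big),$$
$$R'(x,y)=\sum_{c,h\in H}L_c(x)L_h(y)E'_{c,h}\big(B_1(\cdot,x)|_H\big).$$
Both polynomials have degree at most $4D-4$ in $x$ and less than $D$ in $y$. On $H\times H$, we have $R(r,h)=E_{r,h}(M_{r,\cdot})$ and $R'(c,h)=E'_{c,h}(M_{\cdot,c})$. Hence
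$$M\text{ is a solution}\iff Z(x)\text{ divides both }R\text{ and }R'.\tag{5}$$

Suppose that $\varphi$ is satisfiable. Let $B_1$ interpolate the unique solution $M$, and put $B_2=R/Z(x)$ and $B_3=R'/Z(x)$. The $N$ tuples
$$\big(a;(B_i(a,\cdot),B_i(\cdot,a))_{i=1}^3\big),\qquad a\in\mathbb F,\tag{6}$$
satisfy the degree bounds, (2) and (3). They form a clique, which we call $C$. If $\varphi$ is unsatisfiable, put $C=\emptyset$.

Now consider any clique with at least $k=4D$ vertices. Its first coordinates are distinct and form a set $S\subseteq\mathbb F$. Write its vertices as $(a;(f_i^a,g_i^a)_i)$ for $a\in S$. By (2) and (3),
$$f_i^a(b)=g_i^b(a)\qquad\text{for all }a,b\in S.$$

For each $i$, choose $S_i\subseteq S$ of size $D_i$. Interpolation gives a polynomial $B_i$ of degree less than $D_i$ in each variable with $B_i(a,\cdot)=f_i^a$ for $a\in S_i$. For $b\in S$, the polynomials $B_i(\cdot,b)$ and $g_i^b$ agree on $S_i$, so they are equal. For every $a\in S$, the polynomials $B_i(a,\cdot)$ and $f_i^a$ then agree on $S$, so they are equal as well. Thus every vertex of the clique has the form (6) for these $B_i$.

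Form $R$ and $R'$ from this $B_1$. By (2), the identities $R=Z(x)B_2$ and $R'=Z(x)B_3$ hold at every $x\in S$. Both sides have degree less than $4D$ in $x$, so they hold as polynomial identities. By (5), $B_1|_{H\times H}$ is a solution. Hence $\varphi$ is satisfiable, and by uniqueness $B_1,B_2,B_3$ are the polynomials that define $C$. The clique is therefore contained in $C$. ∎

### A.2 Gaussian Polynomials Supported on Cliques

In this section, write $\gamma=\gamma_p$. A tensor is *supported on cliques* if it vanishes on every tuple whose entries are not distinct and pairwise adjacent.

**Lemma 2 (Slicing).** *Let $w$ be a tensor of order $\ell$, and choose $j$ of its indices. For $t\in V^j$, let $w_t$ be the tensor obtained by fixing these indices to $t$. Then*
$$\|F_w\|_{L^p}^2\le\gamma^{2j}\sum_{t\in V^j}\|F_{w_t}\|_{L^p}^2.$$
*In particular, $\|F_w\|_{L^p}\le\gamma^\ell\|w\|_2$.*

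*Proof.* Consider $j=1$, and condition on the Gaussian vectors attached to the other indices. Then $F_w$ is a complex Gaussian with variance $\sum_v|F_{w_v}|^2$. By the triangle inequality in $L^{p/2}$,
$$\|F_w\|_{L^p}^2=\gamma^2\Big\|\sum_v|F_{w_v}|^2\Big\|_{L^{p/2}}\le\gamma^2\sum_v\|F_{w_v}\|_{L^p}^2.$$
Iterating proves the first claim. The second is the case $j=\ell$. ∎

**Lemma 3 (Clique Density; Zykov).** *In a finite graph with no $k$-clique, $j$ independent identically distributed vertices are distinct and pairwise adjacent with probability at most $\exp(-j(j-1)/(2k))$.*

*Proof.* If $q$ is the common distribution, the probability equals $j!\sum_T\prod_{v\in T}q_v$, where $T$ ranges over $j$-cliques. No monomial contains two nonadjacent vertices. The expression is therefore affine under transfers of mass between two such vertices, and we can empty one of them without decreasing it.

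Repeating this step, we may assume that $q$ is supported on a clique of size $k'<k$. If $k'<j$, the probability is zero. Otherwise, Maclaurin's inequality bounds it by its value at the uniform distribution, which is
$$\prod_{i=0}^{j-1}(1-i/k')\le\exp\big(-j(j-1)/(2k)\big).\qquad∎$$

**Lemma 4 (Distance from Product Tensors).** *Let $10\sqrt k\le\ell\le k$. Let $w$ be a symmetric unit tensor of order $\ell$ supported on cliques of a graph with no $k$-clique. View $w$ as a matrix whose rows are indexed by its first index. Its largest squared singular value is at most $1-\ell/(50k)$.*

*Proof.* Let $\theta=\ell/(50k)$, and suppose that the largest squared singular value exceeds $1-\theta$. Let $u_1$ be a corresponding left singular vector, and extend it to an orthonormal basis $u_1,u_2,\dots$. Define a random word $(I_1,\dots,I_\ell)$ by
$$\mathbb P\{I=(i_1,\dots,i_\ell)\}=|\langle u_{i_1}\otimes\dots\otimes u_{i_\ell},w\rangle|^2.$$
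The word is exchangeable because $w$ is symmetric, and $\mathbb P\{I_1=1\}>1-\theta$. Put $j=\lfloor\ell/2\rfloor$ and $\rho=\mathbb P\{I_1=\dots=I_j=1\}$. We bound $\rho$ from both sides.

For the upper bound, let $t$ range over the first $j$ indices of $w$ and $s$ over the others. Since $w(t,s)=0$ unless $t$ is an ordered clique, Cauchy–Schwarz gives
$$\rho=\sum_s\Big|\sum_t\overline{u_1^{\otimes j}(t)}\,w(t,s)\Big|^2\le\sum_{t\text{ ordered clique}}\ \prod_{i=1}^j|u_1(t_i)|^2.$$
The hypotheses force $\ell\ge100$, so $j(j-1)\ge\ell^2/5$. Lemma 3, applied to the distribution $|u_1|^2$, yields $\rho\le\exp(-\ell^2/(10k))$.

For the lower bound, let $W$ count the letters different from $1$. Then $\mathbb EW\le\ell\theta$, so $W\le2\ell\theta\le\ell/4$ with probability at least $1/2$. Given $W=b\le\ell/4$, the positions of these letters form a uniformly random $b$-subset. They avoid the first $j$ positions with probability
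$$\prod_{i=0}^{b-1}\Big(1-\frac j{\ell-i}\Big)\ge3^{-b}.$$
Consequently $\rho\ge\frac12\,3^{-2\ell\theta}\ge\frac12\exp(-\ell^2/(20k))$.

The two bounds give $\ell^2/(20k)\le\log2$, which contradicts $\ell^2\ge100k$. ∎

**Lemma 5 (Improved Moment Inequality).** *Let $w$ be a symmetric tensor of order $m/2$ supported on cliques of a graph with no $k$-clique. Then*
$$\|F_w\|_{L^p}\le\gamma^{m/2}\exp\Big(-\frac{b_pm^2}{800k}\Big)\|w\|_2.$$

*Proof.* Fix the graph. Let $\mathcal N_\ell$ be the supremum of $\|F_w\|_{L^p}$ over complex symmetric tensors of order $\ell$ that are supported on its cliques and have $\|w\|_2\le1$.

Take such a tensor with $\|w\|_2=1$ and $10\sqrt k\le\ell\le k$. For every value of $G_1$, the contraction $w^{G_1}=\sum_vG_1(v)w(v,\cdot)$ is again symmetric and supported on cliques. Conditioning on $G_1$ gives
$$\|F_w\|_{L^p}^2\le\mathcal N_{\ell-1}^2\,\big\|\,\|w^{G_1}\|_2^2\,\big\|_{L^{p/2}}.$$

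By unitary invariance, $\|w^{G_1}\|_2^2$ has the law of $\sum_i\alpha_i|g_i|^2$. Here the $g_i$ are independent standard complex Gaussians, and the $\alpha_i$ are the squared singular values from Lemma 4. These sum to one and are at most $1-\theta$, where $\theta=\ell/(50k)\le1/2$. Thus $\alpha$ is majorized by $(1-\theta,\theta,0,\dots)$, so it is a convex combination of permutations of that vector. By the triangle inequality,
$$
\begin{aligned}
\Big\|\sum_i\alpha_i|g_i|^2\Big\|_{L^{p/2}}
&\le\Big\|(1-2\theta)|g_1|^2+2\theta\,\frac{|g_1|^2+|g_2|^2}2\Big\|_{L^{p/2}}\\
&\le\gamma^2(1-2b_p\theta).
\end{aligned}
$$
It follows that
$$\mathcal N_\ell\le\gamma\exp\Big(-\frac{b_p\ell}{50k}\Big)\mathcal N_{\ell-1}.$$

Apply this for $m/4<\ell\le m/2$, which is allowed because $40\sqrt k\le m\le k$. There are $m/4$ steps, each with $\ell\ge m/4$. The bound $\mathcal N_{m/4}\le\gamma^{m/4}$ from Lemma 2 completes the proof. ∎

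**Lemma 6 (Separation in $L^p$).** *If $z\in\mathbb R^{\mathcal K}$ vanishes on $\mathcal K_C$, then $\|F_{Jz}\|_{L^p}\le\delta\gamma^m\|z\|_2$. If $\varphi$ is satisfiable and $u=\mathbf 1_C/\sqrt N$, then*
$$\|Jz_C-u^{\otimes m}\|_2\le\tfrac12\qquad\text{and}\qquad\|F_{Jz_C}\|_{L^p}\ge\tfrac12\gamma^m.$$

*Proof.* If $v\notin C$, the neighborhood of $v$ contains no $k$-clique. Otherwise $v$ would belong to a clique of size $k+1$, contrary to Proposition 1.

Let $z$ vanish on $\mathcal K_C$, and write $Jz=w'+w''$. Here $w'$ is the restriction of $Jz$ to tuples with a vertex outside $C$ among their first $m/2$ entries.

Slice $w'$ by fixing its first $m/2$ indices. For each nonzero slice, the fixed indices include some $v\notin C$. The slice is symmetric and supported on cliques in the neighborhood of $v$. Lemmas 2 and 5 give
$$\|F_{w'}\|_{L^p}\le\frac\delta{\sqrt2}\gamma^m\|w'\|_2.$$

Every tuple in the support of $w''$ has its first half inside $C$, so its second half contains a vertex outside $C$. Slice $w''$ by fixing the second half. Each slice is the restriction of a symmetric tensor to $C^{m/2}$, so it is symmetric. The same argument therefore bounds $F_{w''}$. Since $w'$ and $w''$ have disjoint supports, $\|w'\|_2+\|w''\|_2\le\sqrt2\|z\|_2$. This proves the first claim.

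Now let $\varphi$ be satisfiable. The inner product $\langle Jz_C,u^{\otimes m}\rangle$ is the square root of the probability that $m$ independent uniform elements of $C$ are distinct. It is at least $1-m^2/(2N)$, so
$$\|Jz_C-u^{\otimes m}\|_2^2\le m^2/N\le1/4.$$
Finally, $F_{u^{\otimes m}}$ is a product of $m$ independent standard complex Gaussians and has $L^p$ norm $\gamma^m$. Applying Lemma 2 to $Jz_C-u^{\otimes m}$ gives the last claim. ∎

### A.3 The Embedding and the Distributions

**Proof of Proposition 2.** The law of $F_{Jz}$ is invariant under multiplication by complex numbers of modulus one. Hence $\|\operatorname{Re}F_{Jz}\|_{L^p}=\|\cos U\|_{L^p}\|F_{Jz}\|_{L^p}$, and
$$\|\langle Y,z\rangle\|_{L^p}=\gamma_p^{-m}\|F_{Jz}\|_{L^p}.\tag{7}$$
Since $\|\cos U\|_{L^p}\ge2^{-1/2}$ and $\gamma_p\ge1$, we also have $\|Y\|_2\le\sqrt2\prod_{i\le m}\|G_i\|_2$. Therefore
$$\mathbb E\|Y\|_2^{2p}\le2^p\big(\gamma_{2p}^2|V|\big)^{pm}.$$

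Define
$$\Delta=\sup_{\|z\|_2\le1}\Big|\,\|A_0z\|_p^p-\mathbb E|\langle Y,z\rangle|^p\Big|.$$
On the interval $|x|\le\|Y_i\|_2$, the function $|x|^p$ vanishes at zero and has Lipschitz constant $p\|Y_i\|_2^{p-1}$. Let $s_1,\dots,s_d$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two and give
$$\mathbb E\Delta\le\frac4d\,\mathbb E\Big\|\sum_{i=1}^ds_i\,p\|Y_i\|_2^{p-1}Y_i\Big\|_2\le\frac{4p}{\sqrt d}\big(\mathbb E\|Y\|_2^{2p}\big)^{1/2}.$$
Recall that $|V|\le N^{15D}$, $\log(1/\delta)\le m$ and $d=N^{KmD}$. For $K$ large in terms of $p$, the right side is at most $\delta^p/100$. By Markov's inequality, $\Delta\le\delta^p$ with probability at least $0.99$.

On this event, (7) and Lemmas 2 and 6 give the following bounds.

- Every unit vector $z$ has $\|A_0z\|_p\le1+\delta$.
- Every unit vector $z$ vanishing on $\mathcal K_C$ has $\|A_0z\|_p\le2^{1/p}\delta\le3\delta/2$.
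- If $\varphi$ is satisfiable, then $\|A_0z_C\|_p\ge1/2-\delta$.

Rounding changes each of these quantities by at most $\|A-A_0\|_F\le d^{-2}\le\delta/2$. Since $\delta\le1/6$, properties (S1)–(S3) follow. ∎

**Proof of Proposition 3.** *Part 1.* Let $\|v\|_*\le1$ and $y=A^\top v$. By duality, (S1) gives $\sum_Ty_T^2\le4$, and (S2) gives $\sum_{T\notin\mathcal K_C}y_T^2\le4\delta^2$. The variables $\xi_T$ are independent, so
$$\operatorname{Var}_{P_t}\langle v,X\rangle\le\lambda^2\Big(\pi\sum_{T\notin\mathcal K_C}y_T^2+t\pi\sum_{T\in\mathcal K_C}y_T^2\Big)\le8\lambda^2\pi\delta^2\le1.$$

*Part 2.* We have $\mu(P_t)=-(1-t)\lambda\pi A\mathbf 1_{\mathcal K_C}$. This is zero when $C$ is empty. Otherwise $\mathbf 1_{\mathcal K_C}=\sqrt{\varepsilon/\pi}\,z_C$. Using (S3) and $t\le1/36$,
$$\|\mu(P_t)\|\ge\frac{(1-t)\lambda\sqrt{\pi\varepsilon}}4\ge\frac{(1-t)\sqrt\varepsilon}{24\delta}\ge\frac{\sqrt\varepsilon}{25\delta}.$$

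*Part 3.* In (4), the event that $\xi_T=0$ for all $T\in\mathcal K_C$ has probability at least $1-\pi|\mathcal K_C|\ge1-\varepsilon$. Conditionally on this event, $X$ has law $P_0$. Hence $\widetilde P\ge(1-\varepsilon)P_0$ as measures, and $Q=(\widetilde P-(1-\varepsilon)P_0)/\varepsilon$ is a probability distribution.

*Part 4.* The divergence of Bernoulli$(\pi)$ from Bernoulli$(t\pi)$ is
$$\pi\log\frac1t+(1-\pi)\log\frac{1-\pi}{1-t\pi}\le\pi\log\frac1t.$$
Sum this over $T\in\mathcal K_C$ and apply the data-processing inequality to the map (4). ∎

### A.4 The Lower Bounds

The three proofs use the following consequence of Proposition 3. Suppose that $A$ is $\delta$-separating and that
$$\|\widehat\mu-\mu(P_t)\|\le\frac{\sqrt\varepsilon}{100\delta}\qquad\text{for some }t\le\delta^2.\tag{8}$$
Then $\|\widehat\mu\|\le\sqrt\varepsilon/(100\delta)$ if $\varphi$ is unsatisfiable, and $\|\widehat\mu\|\ge3\sqrt\varepsilon/(100\delta)$ otherwise. Algorithm 1 therefore answers correctly, even if its last comparison is made with a small constant relative error. We stop the estimator if it exceeds its time bound.

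**Proof of Theorem 1.** The assumptions on $\kappa$ and $\tau$ allow us to choose $\beta$ with
$$\frac3{2-\tau}<1+\beta<\frac2\kappa.$$
Then $\beta\in(1/2,1)$, $(1+\beta)\kappa<2$ and $(1+\beta)\tau<2\beta-1$. Since $D^2=\Theta(\nu)$, equation (1) gives
$$(\log d)^\kappa=o(\nu),\qquad(\log d)^\tau=o\big(\log(1/\delta)\big).\tag{9}$$

Suppose that the estimator exists, and use it in Algorithm 1. With probability at least $0.99$, the matrix $A$ is $\delta$-separating. In that case, Proposition 3 shows that $\widetilde P$ is an $\varepsilon$-contamination of $P_0$ and that $\sigma(P_0)\le1$. With probability at least $2/3$, the estimator then returns a vector within $\exp((\log d)^\tau)$ of $\mu(P_0)$. Since $\varepsilon$ is fixed, (9) implies (8) for large $\nu$.

Algorithm 1 is thus correct with probability at least $0.66$. By (9), it runs in time $d^{O(1)}\exp((\log d)^\kappa)=2^{o(\nu)}$. This contradicts Lemma 1.

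For the last assertion, given $\tau<1/2$, choose $\kappa>1$ with $3\kappa+2\tau<4$. Every polynomial in $d$ is eventually smaller than $\exp((\log d)^\kappa)$. ∎

**Proof of Theorem 2.** Choose $\beta$ as above with $\kappa=1$, so that (9) holds. Set $\varepsilon=1/d$ and $n=d^{2a+1}$. Put $\Lambda=n\varepsilon\log(1/\delta)\ge1$, and choose an integer $L\in[30\Lambda,40\Lambda]$. Since $\log(1/\delta)=o(d)$, we have $L\le cn$ for large $\nu$.

Condition on $A$ being $\delta$-separating, and let $P=P_{\delta^2}$. Let $\mathcal B$ be the event that the estimator's distance from $\mu(P)$ exceeds the bound in the theorem. Because $\sigma(P)\le1$, this event has probability at most $e^{-L}$ when the samples come from $P$. Let $q$ be its probability when they come from $\widetilde P$.

Apply the data-processing inequality to the indicator of $\mathcal B$. Together with Proposition 3, it gives
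$$qL-\log2\le n\,\mathrm{KL}(\widetilde P\,\|\,P)\le2\Lambda.$$
Hence $q\le1/10$. On samples from $\widetilde P$, with probability at least $0.9$,
$$\|\widehat\mu-\mu(P)\|_p\le\sqrt\varepsilon\Big(1+\exp\big((\log d)^\tau\big)\sqrt{40\log(1/\delta)}\Big).$$
By (9), this implies (8) for large $\nu$. Algorithm 1 is correct with probability at least $0.99\cdot0.9$ and runs in time $d^{O(1)}=2^{o(\nu)}$. This contradicts Lemma 1. ∎

**Proof of Theorem 3.** Schatten norms can be approximated in polynomial time. Beyond this, the two proofs above need only an efficiently constructible $\delta$-separating map whose parameter $\delta$ satisfies (1).

For $p<\infty$, use $z\mapsto\operatorname{diag}(Az)$, with $A$ from Proposition 2.

For $p=\infty$, take the parameters of Section 2.1 for the exponent $4$. Given a tensor $w$ of order $m$ and $S\subseteq\{1,\dots,m\}$, let $w^{(S)}$ be the matrix whose rows are indexed by the indices in $S$ and whose columns are indexed by the others. Define $A'z=(Jz)^{(\{1,\dots,m/2\})}$, padded with zeros to size $d\times d$.

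The operator norm is at most the Frobenius norm, so $\|A'z\|_{\rm op}\le\|z\|_2$. If $\varphi$ is satisfiable, the matrix associated with $u^{\otimes m}$ has operator norm one, so Lemma 6 gives $\|A'z_C\|_{\rm op}\ge1/2$.

It remains to verify (S2). In Wick's formula for $\mathbb E|F_w|^4$, each of the $m$ complex Gaussian vectors contributes two pairings. Summing over the set $S$ of vectors that use the second pairing gives
$$\mathbb E|F_w|^4=\sum_{S\subseteq\{1,\dots,m\}}\operatorname{tr}\Big[\big(w^{(S)}w^{(S)*}\big)^2\Big].$$
All terms are nonnegative. For $w=Jz$, symmetry shows that each term with $|S|=m/2$ is at least $\|A'z\|_{\rm op}^4$. There are at least $2^m/(m+1)$ such terms, and $\gamma_4^4=2$. If $z$ vanishes on $\mathcal K_C$, Lemma 6 therefore gives
$$\|A'z\|_{\rm op}\le\delta'\|z\|_2,\qquad\delta'=(m+1)^{1/4}\delta.$$

Multiply $A'$ by a factor in $[1,2]$ that turns $1/\sqrt{m!}$ into a power of two. The resulting map has rational entries and is $\delta'$-separating. For large $\nu$, we have $\delta'\le1/6$ and $\log(1/\delta')=\Theta(D^{2\beta-1})$. The proofs of Theorems 1 and 2 now apply with $\delta'$ in place of $\delta$. ∎
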